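# Thresholding Raises the Noise Threshold of LP Decoding of Regular LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(d_v,d_c)$-regular low-density parity-check code is used on the binary-input Gaussian channel and decoded by linear programming. Feldman, Koetter and Vontobel showed that, for suitable codes and high SNR, truncating the log-likelihood ratios makes the error probability decay faster. Can truncation also make decoding possible where it would otherwise fail? We prove that it can, for all degrees $3\le d_v<d_c$ and all locally tree-like families with expansion above $d_v/2$, including random regular codes. For every sufficiently large truncation level, the error probability is exponentially small up to a noise level strictly beyond the threshold of the unmodified decoder. The guaranteed gain is small. For random regular codes with $d_v\to\infty$ and $d_v<d_c\le d_v^2$, we also find an asymptotically optimal map among the odd monotone maps of finite variance. It tolerates a raw error rate of $(2/\sqrt\pi-o(1))\sqrt{\ln d_v}/d_c$, whereas the unmodified ratios tolerate only $O(\ln\ln d_v)/d_c$.

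## I. Introduction

The log-likelihood ratios (LLRs) are the right input for a maximum-likelihood decoder. The linear programming (LP) decoder [2] must also reject pseudo-codewords [3], and it may do better with a different input. We study this possibility for low-density parity-check (LDPC) codes in the following setting.

- The code has length $n$ and a $(d_v,d_c)$-regular Tanner graph, where $3\le d_v<d_c$.
- Bits are sent as $\pm1$ over the additive white Gaussian noise channel with variance $\sigma^2$. When the all-zeros word is sent, the normalized LLRs are $\lambda_i=1+\sigma Z_i$, with $Z_i$ independent standard Gaussians.
- An odd map $\mu$, which does not depend on $n$, turns the LLRs into *costs* $c_i=\mu(\lambda_i)$. The main examples are $\mu_{\rm triv}(\lambda)=\lambda$ and the thresholding map $\mu_W(\lambda)=\max\{-W,\min\{\lambda,W\}\}$.
- The LP decoder is run on the costs. Its block error probability, with ties counted as errors, is $P_\mu(n)$.

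Feldman, Koetter and Vontobel [1] asked whether a nontrivial $\mu$ can help. The canonical completion [3] prevents $P_{\mu_{\rm triv}}(n)$ from decaying exponentially. They proved that $P_{\mu_W}(n)$ does decay exponentially on good expanders when $d_v>4(4W+2)$ and $\sigma$ is small enough. This leaves open whether the noise threshold can be improved.

Later work bounded the threshold of the unmodified decoder from below [5], [6], [7] and from above [8]. Reweighted LP decoding [11] changes the costs, but uses the output of a first decoding attempt to do so. For belief propagation, saturation has been analyzed as a loss to be controlled [12]. We know of no earlier proof that a symbolwise map improves the LP threshold of a regular ensemble.

We show that thresholding improves it for every pair $3\le d_v<d_c$. The reason is that the most harmful pseudo-codewords put very little weight on highly reliable symbols. To prove this, we construct nearly optimal primal and dual solutions on the infinite tree from a distributional fixed point, following Aldous's approach to the assignment problem [13], [14]. The messages are functions, as in min-sum algorithms for convex programs [15]. The new ingredients are a normalization that builds a lower-tail bound into the fixed point, and a uniform bound on its upper tail.

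Sec. II collects facts about LP decoding, and Sec. III relates finite graphs to the tree. Sec. IV states the theorem on thresholding and a second theorem on the best map for large degrees. Secs. V and VI contain their proofs.

## II. LP Decoding

We write $i$ for variable nodes, $j$ for check nodes, and $N(\cdot)$ for neighborhoods. The fundamental cone $\mathcal K$ of a Tanner graph consists of the vectors $\omega\ge0$ for which all the *violations*
$$v_j=\max_{i\in N(j)}\Big(\omega_i-\sum_{i'\in N(j)\setminus i}\omega_{i'}\Big)^+$$
vanish. Since $\mu$ is odd, we may assume that the all-zeros word is sent. The decoder is then correct if and only if $\langle c,\omega\rangle>0$ for every nonzero $\omega\in\mathcal K$ [2], [3].

To certify success we use the dual witnesses of [4], with a margin as in [9]. Call edge weights $\tau_{ij}$ *locally feasible* if $\tau_{ij}+\tau_{i'j}\ge0$ for all distinct $i,i'\in N(j)$. At most one weight at a check is then negative, and the others are at least its absolute value. So $\sum_{i\in N(j)}\tau_{ij}\omega_i\ge0$ for $\omega\in\mathcal K$. The *defect at margin $s$* is
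$$D_i=\Big(\sum_{j\in N(i)}\tau_{ij}-c_i+s\Big)^+ .$$
Summing over the checks gives
$$\langle c,\omega\rangle\ge s\|\omega\|_1-\langle D,\omega\rangle\qquad(\omega\in\mathcal K).\tag{1}$$

**Definition 1.** A family of $(d_v,d_c)$-regular Tanner graphs with $n\to\infty$ is *admissible* if:

1. for each $r$, the fraction of nodes whose ball of radius $r$ contains a cycle tends to zero;
2. there are constants $\alpha\in(0,1)$ and $\delta\in(1/2,1]$ such that $|N(S)|\ge\delta d_v|S|$ for every set $S$ of at most $\alpha n$ variable nodes. □

For each $\delta<1-1/d_v$ and a suitable $\alpha$, a random regular graph has the second property with probability tending to one [16], [17, Ch. 8]. Its expected number of cycles of each length is bounded. Hence results on admissible families apply to all but a vanishing fraction of regular graphs, for every $d_v\ge3$.

Expansion lets a margin absorb a small defect, an idea used in [10]. We need a quantitative version. For a finite vector $x$, let $[x]_q$ be the $q$-th root of the average of the numbers $|x_i|^q$.

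**Proposition 1.** *For an admissible family put $\gamma=\ln(2\delta)/\ln(d_vd_c)$, $q=2/\gamma$ and $C_0=2q\alpha^{-\gamma}$. Then for all $\omega\in\mathcal K$ and $D\in\mathbb R^n$,*
$$|\langle D,\omega\rangle|\le C_0[D]_q\|\omega\|_1 .$$

*Proof.* Write $\omega(S)=\sum_{i\in S}\omega_i$, and let $|S|\le\alpha n$. Applying expansion to the level sets of $\omega$ in $S$, and then the cone inequalities, gives
$$2\delta d_v\,\omega(S)\le 2\sum_{j\in N(S)}\max_{i\in S\cap N(j)}\omega_i\le\sum_{j\in N(S)}\omega(N(j))\le d_v\,\omega(N(N(S))).$$
Thus replacing $S$ by $N(N(S))$ multiplies its weight by at least $2\delta$, and its size by at most $d_vd_c$. Iterating until the size exceeds $\alpha n$ yields $\omega(S)\le2(|S|/\alpha n)^\gamma\|\omega\|_1$. This bound is trivial for larger $S$.

The $k$-th largest entry of $\omega$ is therefore at most $2\alpha^{-\gamma}(k/n)^{\gamma-1}\|\omega\|_1/n$. The function $x^{\gamma-1}$ has norm at most $q$ in $L^{q/(q-1)}(0,1)$, so Hölder's inequality gives the claim. □

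To certify failure we need to repair small violations. We use a variant of the canonical completion. Fix $q_0$ with $2^{q_0}>d_vd_c$.

**Proposition 2.** *Let $\omega\ge0$ be a bounded vector on a finite or infinite $(d_v,d_c)$-regular Tanner graph, with violations $v_j$. Put*
$$\xi_i=2\sup_j 2^{-(\operatorname{dist}(i,j)-1)/2}\,v_j .$$
*Then $\omega+\xi\in\mathcal K$. On a finite graph, $[\xi]_{q_0}\le C[v]_{q_0}$. If the $v_j$ are identically distributed random variables, then $\|\xi_i\|_{q_0}\le C\|v_j\|_{q_0}$. Here $C$ depends only on the degrees.*

*Proof.* For $i,i'\in N(j)$ we have $\xi_{i'}\ge\xi_i/2$. Since $d_c\ge4$,
$$\sum_{i'\in N(j)\setminus i}\xi_{i'}-\xi_i\ge\xi_i/2\ge v_j .$$
For the norm bounds, replace the supremum of the $q_0$-th powers by their sum, and use $\sum_r(d_vd_c)^r2^{-rq_0}<\infty$. □

## III. The Infinite Tree and its Implications

Let $\mathbb T$ be the infinite $(d_v,d_c)$-regular Tanner tree, and let $o$ be one of its variable nodes. Give its variable nodes i.i.d. costs.

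**Definition 2.** A random labeling of $\mathbb T$ is *invariant* if its joint law with the costs is preserved by all automorphisms of $\mathbb T$. It may use additional randomness. A *tree pseudo-codeword* is a bounded invariant element of the cone of $\mathbb T$. A *tree witness* is a bounded invariant family of locally feasible edge weights. □

**Proposition 3.** *Consider an admissible family.*

*(i) If $\mathbb Ec_o^2<\infty$ and some tree pseudo-codeword has $\mathbb E[c_o\omega_o]<0$, then $P_\mu(n)\to1$. For $\mu=\mu_{\rm triv}$, the convergence is exponentially fast.*

*(ii) If the costs are bounded and some tree witness has $C_0\|D_o\|_q<s$ at margin $s$, then $P_\mu(n)\le e^{-\Omega(n)}$.*

*(iii) Suppose two bounded cost variables $c,c'$ can be coupled so that $\mathbb E[c'\mid c]\le c$. If the hypothesis of (ii) holds for $c'$, then it holds for $c$.*

*Proof.* A function of the costs in a ball of fixed radius, symmetric under the automorphisms of the ball, can be evaluated in a finite graph wherever that ball is a tree. We assign the value zero at the $o(n)$ other nodes. The evaluations split into a bounded number of classes of i.i.d. variables. Their average therefore converges in probability to the tree expectation. If they have a finite exponential moment, a fixed deviation has probability $e^{-\Omega(n)}$ by Chernoff's bound. Bounded terms at the $o(n)$ nodes near short cycles do not affect these statements.

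(i) Let $\omega^r_i$ be the conditional expectation of $\omega_i$ given the costs within distance $r$ of $i$. As $r\to\infty$, it converges in $L^{q_0}$ to the conditional expectation given all costs. That limit lies in the cone, so the violations of $\omega^r$ tend to zero in $L^{q_0}$. Also $\mathbb E[c_o\omega^r_o]=\mathbb E[c_o\omega_o]$.

Evaluate $\omega^r$ on the finite graph and repair it by Prop. 2. Then
$$n^{-1}\langle c,\omega^r+\xi\rangle\le n^{-1}\langle c,\omega^r\rangle+C[c]_2[v]_{q_0}.$$
For a large fixed $r$, the right side is negative with the stated probability.

(ii) Replace $\tau_{ij}$ by its conditional expectation given the costs within distance $r$ of the check $j$. This preserves local feasibility. By martingale convergence and Jensen's inequality, the new defect satisfies $\limsup_r\|D^r_o\|_q\le\|D_o\|_q$. For a large fixed $r$, the resulting weights on the finite graph have $C_0[D^r]_q<s$ with probability $1-e^{-\Omega(n)}$. Now apply (1) and Prop. 1.

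(iii) Starting from the witness for $c'$, draw each $c_i$ independently from its conditional law given $c'_i$. Replace the weights by their conditional expectations given all the $c_i$. The pairs $(c_i,c_i')$ are i.i.d., so the new defect is at most the conditional expectation of the old one. □

Define
$$\sigma_*=\inf\{\sigma>0:\ \mathbb E[(1+\sigma Z_o)\omega_o]<0\text{ for some tree pseudo-codeword }\omega\}.$$
The set in this definition is closed upward. It is nonempty, as $\omega_i=1+\mathbf 1\{Z_i<0\}$ shows. Prop. 1 with $D=\sigma Z$ shows that the unmodified decoder succeeds on an admissible family when $\sigma$ is small. By Prop. 3(i), therefore, $0<\sigma_*<\infty$.

Every tree pseudo-codeword satisfies $\mathbb E[(1+\sigma_*Z_o)\omega_o]\ge0$. Hence, at any noise level $\sigma$,
$$\mathbb E[\lambda_o\omega_o]\ge(1-\sigma/\sigma_*)\,\mathbb E\omega_o .\tag{2}$$

## IV. Thresholding and Reshaping

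**Theorem 4.** *Let $3\le d_v<d_c$. There are constants $W_0$ and $\kappa>0$, depending only on the degrees, such that the following hold for every admissible family.*

*(a) $P_{\mu_{\rm triv}}(n)\to0$ if $\sigma<\sigma_*$, and $P_{\mu_{\rm triv}}(n)\ge1-e^{-\Omega(n)}$ if $\sigma>\sigma_*$.*

*(b) For every finite $W\ge W_0$, we have $P_{\mu_W}(n)\le e^{-\Omega(n)}$ whenever*
$$\sigma\le\sigma_W:=\sigma_*+\kappa W^{-2}\exp\Big(-\frac{(W+1)^2}{2\sigma_*^2}\Big).$$

*Proof.* See Sec. V. □

For $\sigma_*<\sigma\le\sigma_W$, thresholding thus turns an exponentially small probability of success into an exponentially small probability of error. Part (b) also extends the exponential decay of [1] to all these degrees and to every noise level below the unmodified threshold, provided $W\ge W_0$.

The proof of Prop. 3(i) does not use expansion, so the lower bounds known for graphs of large girth apply to $\sigma_*$. For the $(3,6)$ ensemble, [7] gives $\sigma_*\ge0.735$.

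Our proof of Th. 4 uses compactness and gives no numerical values for $W_0$ and $\kappa$. For large degrees we can say how much a map can gain, and which map is best. We measure the noise by the raw error rate $p=\Pr(\lambda_i<0)$.

**Theorem 5.** *For every $0<\varepsilon<1/2$ there is a $d_0$ such that the following hold when $d_0\le d_v<d_c\le d_v^2$. Put*
$$p_0=\frac{2}{d_c}\sqrt{\frac{\ln d_v}{\pi}} .$$

*(a) If $p\ge11(\ln\ln d_v)/d_c$, then $P_{\mu_{\rm triv}}(n)\to1$ on every admissible family.*

*(b) If $p\ge(1+\varepsilon)p_0$, then $P_\mu(n)\to1$ on every admissible family, for every odd nondecreasing $\mu$ with $\mathbb E\mu(\lambda_i)^2<\infty$.*

*(c) If $p=(1-\varepsilon)p_0$, then the map*
$$\mu(\lambda)=\operatorname{sgn}(\lambda)\,d_v^{-\exp(-2|\lambda|/\sigma^2)}$$
*gives $P_\mu(n)\le e^{-\Omega(n)}$ on every admissible family with $\alpha=d_c^{-2}$ and $\delta=3/5$. For smaller $p$, a Gaussian smoothing of this map does the same. Random regular graphs have these expansion parameters with probability tending to one.*

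*Proof.* See Sec. VI. □

This map nearly erases unreliable symbols and saturates reliable ones. It raises the tolerable raw error rate by a factor that is unbounded as $d_v$ grows. This is not a claim of a constant gain in decibels. For comparison, two-level quantization tolerates at most $p=1/d_c$ [8].

## V. Proof of Theorem 4

Put $a=d_v-1$ and $b=d_c-1$, so that $2\le a<b$. Define
$$\theta=1+\frac{4d_v}{\sigma_*^2},\qquad B=e^{3\theta}\,\mathbb Ee^{\theta(1+2\sigma_*|Z|)},\qquad \zeta=\frac1{Bd_c^5}.$$
Choose $\eta_0\in(0,1/2]$ so that $e^{-\theta x/\eta_0}\le\zeta x^{-3}$ for all $x\ge1$.

The construction has three parameters: $\sigma\in[\sigma_*,2\sigma_*]$, $W\ge1$, and a regularization level $\eta\in(0,\eta_0]$. We write $L=1/\eta$ and $c=\mu_W(1+\sigma Z)$. Constants denoted by $C$ may change from line to line, but depend only on the degrees.

The function $u\mapsto\mu_W(1+u)+\mu_W(1-u)$ is nonincreasing for $u\ge0$. Hence $\mathbb E\mu_W(1+\sigma Z)$ is nonincreasing in $\sigma\ge0$, and $\mathbb Ec\le1$.

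### A. Messages

For $x\in[0,\infty)^{d_c}$, let $v(x)$ be its violation, and put $g(x)=v(x)^2/(2\eta)$. At most one coordinate of $x$ can exceed the sum of the others, and we call it *dominant*. The function $g$ is convex and continuously differentiable. Its partial derivative is $v/\eta$ in the dominant coordinate and $-v/\eta$ in the others.

Let $\mathcal Q$ be the set of nondecreasing $L$-Lipschitz functions $[0,L]\to[-L^2,L^2]$. It is compact in the uniform norm. Given a real number $s$, a variable node maps its cost and $Q_1,\dots,Q_a\in\mathcal Q$ to
$$U(x)=c-s+\eta x+\sum_{j=1}^aQ_j(x).\tag{3}$$
A check node maps $b$ such functions to
$$Q(x)=\frac{d}{dx}\,\min_{y\in[0,L]^b}\Big[g(x,y)+\sum_{i=1}^b\int_0^{y_i}U_i\Big].\tag{4}$$

The $U_i$ are strictly increasing. So the minimizer $y(x)$ is unique and depends continuously on $x$ and the $U_i$, and $Q(x)=(\partial_xg)(x,y(x))$. The minimum in (4) is convex in $x$. It becomes concave after subtracting $Lx^2/2$, because this is true of each $g(\cdot,y)$. Thus $Q\in\mathcal Q$, and (4) is a continuous map into $\mathcal Q$.

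Let $R_i(t)$ be the minimizer of $\int_0^yU_i-ty$ over $y\in[0,L]$. For $0<x\le L$,
$$R_i(t)\ge x\iff U_i(x)\le t.\tag{5}$$
With $t=|Q(x)|$, the optimality conditions for (4) read
$$\begin{aligned}
Q(x)>0:&\quad x=\textstyle\sum_iR_i(t)+\eta t;\\
Q(x)<0:&\quad R_i(-t)=x+\textstyle\sum_{i'\ne i}R_{i'}(t)+\eta t\quad\text{for some }i;\\
Q(x)=0:&\quad v(x,R_1(0),\dots,R_b(0))=0 .
\end{aligned}\tag{6}$$

**Proposition 6.** *For $x>0$, whenever the arguments lie in $[0,L]$,*
$$\min\{0,\min_iU_i(x)\}\le Q(x)\le\min_iU_i(x)^+,\tag{7}$$
$$Q(bx)\le\max_iU_i(x)^+,\tag{8}$$
$$Q(d_cx)\ge\min\{x/\eta,\ \min_iU_i(x)\},\tag{9}$$
$$-Q(0)\le\max_i|U_i(1)|.\tag{10}$$

*Proof.* Each inequality follows from (5) and (6). If $Q(x)=-t<0$, some $R_i(-t)\ge x$. If $Q(x)=t>0$, every $R_i(t)<x$. This gives (7). If $Q(bx)=t>0$, some $R_i(t)<x$, which gives (8).

If $Q(d_cx)=t\ge0$, then $d_cx\le\sum_iR_i(t)+\eta t$, and one of the $d_c$ terms is at least $x$. If $Q(d_cx)<0$, use (7) and monotonicity. This gives (9).

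If $Q(0)=-t<0$, then $R_i(-t)>R_{i'}(t)$ for some $i\ne i'$. So either $R_i(-t)\ge1$ and $U_i(1)\le-t$, or $R_{i'}(t)<1$ and $U_{i'}(1)>t$. □

### B. A normalized fixed point

Given a law $\nu$ on $\mathcal Q$, take independent inputs in (3), with $Q_j\sim\nu$. Choose the unique $s=s(\nu)$ for which
$$\mathbb Ee^{-\theta U(1)}=\zeta.\tag{11}$$
Now apply (4) to $b$ independent copies of $U$. Both $s(\nu)$ and the law of the output depend continuously on $\nu$ in the weak topology. The laws on $\mathcal Q$ form a compact convex set, so the Schauder–Tychonoff theorem gives a fixed point $\nu$. From now on, $s$, $Q$ and $U$ refer to any such fixed point.

Take a finite subtree of $\mathbb T$ that contains all neighbors of each of its checks. Give its variable nodes independent noises, put independent $\nu$-distributed messages on the entering edges, and compute the other messages by (3) and (4). Because $\nu$ is fixed, these laws are consistent as the subtree grows. They define an invariant process on $\mathbb T$. In it, the messages entering a variable node are i.i.d. with law $\nu$ and are independent of the noise at that node.

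Put
$$G_i(x)=c_i-s+\eta x+\sum_{j\in N(i)}Q_{j\to i}(x),$$
$$\omega_i=\arg\min_{x\in[0,L]}\int_0^xG_i,\qquad \tau_{ij}=-Q_{j\to i}(\omega_i).$$

At a check $j$, consider the strictly convex function $g(y)+\sum_{i\in N(j)}\int_0^{y_i}U_{i\to j}$ on $[0,L]^{d_c}$. Minimizing it over all coordinates except $y_i$ leaves $\int_0^{y_i}G_i$ plus a constant. Its minimizer is therefore $(\omega_i)_{i\in N(j)}$, and $\tau_{ij}=-\partial_ig$ at that point.

Write $F_j=v_j/\eta$, where $v_j$ is the violation of $\omega$ at $j$. Then $\tau_{ij}=-F_j$ at the dominant node and $\tau_{ij}=F_j$ at the others. In particular $\tau$ is a tree witness, and
$$\sum_{i\in N(j)}\tau_{ij}=(d_c-2)F_j,\qquad\sum_{i\in N(j)}\tau_{ij}\omega_i=-F_jv_j\le0.\tag{12}$$

At a variable node, $G_i(\omega_i)=c_i-s+\eta\omega_i-\sum_j\tau_{ij}$. This is nonnegative unless $\omega_i=L$, and nonpositive unless $\omega_i=0$. With $u^-=\max\{-u,0\}$, the defect at margin $s$ therefore satisfies
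$$D_i\le\eta\omega_i+G_i(L)^-,\tag{13}$$
and we have $(c_i-s)\omega_i\le\sum_j\tau_{ij}\omega_i$. All edges are equivalent under automorphisms. Taking expectations and using (12), we obtain
$$\mathbb E[c_o\omega_o]\le s\,\mathbb E\omega_o,\tag{14}$$
$$\frac{d_v(d_c-2)}{d_c}\,\mathbb EF_j\le1-s+\mathbb ED_o.\tag{15}$$

### C. Tail bounds

**Proposition 7.** *We have*
$$-C\le s\le3,\qquad\mathbb EF_j\le C,\qquad\mathbb E\omega_o^2\le C,\qquad\Pr(Q(1)\le C)\ge\zeta .$$
*Moreover, $\|D_o\|_q\to0$ as $\eta\to0$, for every finite $q\ge1$.*

*Proof.* Let $\phi(x)=\mathbb Ee^{-\theta U(x)}$ and $m(x)=\mathbb Ee^{-\theta Q(x)}$. Both are nonincreasing. By (7) and (11),
$$\mathbb E[e^{-\theta Q(1)};\,Q(1)<0]\le b\zeta.\tag{16}$$
So $m(1)\le2$, and $\mathbb Ee^{-\theta G_o(x)}=\phi(x)m(x)\le2\phi(x)$ for $x\ge1$. By (13), $\mathbb ED_o\le1+2\zeta\le2$. Then (15) gives $s\le3$, and hence
$$\phi(x)\le B\,m(x)^a.\tag{17}$$
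Also $\zeta=\phi(1)\le e^{\theta s}B2^a$, so $s\ge-C$. Now (15) bounds $\mathbb EF_j$.

By (17), $m(1)\ge(\zeta/B)^{1/2}=d_c^{5/2}\zeta\ge(b+2)\zeta$. Choose $t$ with $e^{-\theta t}=\zeta$. By (16), $m(1)\le b\zeta+\Pr(Q(1)\le t)+\zeta$. Thus $\Pr(Q(1)\le t)\ge\zeta$.

Suppose $\phi(x)\le\zeta x^{-3}$ for some $x\in[1,L/d_c]$. By (9) and the choice of $\eta_0$, we have $m(d_cx)\le d_c\zeta x^{-3}\le1$. Then (17) gives
$$\phi(d_cx)\le Bd_c^2\zeta^2x^{-6}\le\zeta(d_cx)^{-3}.$$
Induction from $x=1$ and monotonicity yield $\mathbb Ee^{-\theta G_o(x)}\le Cx^{-3}$ on $[1,L]$. Hence $\Pr(\omega_o\ge x)=\Pr(G_o(x)\le0)\le Cx^{-3}$, which bounds $\mathbb E\omega_o^2$.

Finally, $(\eta\omega_o)^q\le\eta\omega_o$ and $\mathbb E(G_o(L)^-)^q=O_q(L^{-3})$. The last claim follows from (13). □

The next proposition is the main step. It rules out a limit in which a positive fraction of the variables are pinned at zero.

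**Proposition 8.** *As $t\to\infty$, $\Pr(Q(1)>t)\to0$ uniformly over $\sigma,W,\eta$ and the fixed point.*

*Proof.* Otherwise there are fixed points with $\Pr(Q^k(1)>k)$ bounded away from zero. Since $|Q^k|\le\eta_k^{-2}$, we have $\eta_k\to0$. Pass to a subsequence along which $s_k$, $\sigma_k$ and $W_k\in[1,\infty]$ converge. Then $c^k-s_k$ converges in law to a real random variable $X$. Its law has an absolutely continuous part, so $|\mathbb Ee^{\mathrm iuX}|<1$ for $u\ne0$.

Extend $Q^k$ as a constant to the right of $L_k$. By Helly's theorem, the nondecreasing functions $(0,\infty)\to[-\infty,\infty]$ form a compact metrizable space under convergence at continuity points, once functions that differ only at jumps are identified. We may thus assume that $Q^k$ converges in law to a random function $Q^\infty$. By Skorokhod's representation, finitely many independent copies of the messages and costs can be taken to converge almost surely.

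Outside a countable set of $x$, the function $Q^\infty$ is almost surely continuous at $x$. Enlarge this set so that it is closed under multiplication and division by $b$ and $d_c$. We only use $x$ outside it. Put
$$y(x)=\Pr(Q^\infty(x)<\infty).$$
Then $y(x)\ge\zeta$ for $x<1$ by Prop. 7, and $y(x)<1$ for $x>1$ by assumption.

*Step 1: $y(x)<1$ for all $x$.* If $y(x)=1$, the variables $Q^k(x)^+$ are tight, and so are the $U^k(x)^+$. By (8), $y(bx)=1$. Iterating gives a contradiction.

*Step 2: $Q^\infty(x)>-\infty$ almost surely.* Suppose two messages entering $o$ satisfy $Q^k_1(x)<-t$ and $Q^k_2(x)>t$. If $\omega_o\le x$, the first check has $F_j>t$. Otherwise the second one does. By independence and Prop. 7,
$$\Pr(Q^k(x)<-t)\,\Pr(Q^k(x)>t)\le C/t.$$
Let $k\to\infty$, then $t\to\infty$, and use Step 1.

Consequently $U^k$ converges to the well-defined sum $U^\infty=X+\sum_{j=1}^aQ_j^\infty$, and $\Pr(U^\infty(x)<\infty)=y(x)^a$.

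*Step 3: the value $y_0=y(0+)$.* Let $h(y)=1-(1-y^a)^b$. Passing to the limit in (9) and (7) gives
$$y(d_cx)\le h(y(x))\le y(x).$$
Thus $h(y_0)=y_0$, and $y_0\ge\zeta$. Since $h(y)>y$ for all $y<1$ close to $1$, Step 1 and the second inequality show that $y_0<1$.

Such a fixed point is unstable, as in the work of Moore and Shannon [19]. Indeed, with $z=y_0^a$ we have $y_0=1-(1-z)^b<bz$ and $1-z<a(1-y_0)$. Hence
$$h'(y_0)=\frac{bz}{y_0}\cdot\frac{a(1-y_0)}{1-z}>1 .$$
Writing $\beta=b(1-y_0^a)^{b-1}$, this says
$$\beta ay_0^{a-1}>1.\tag{18}$$

*Step 4: checks that copy a message.* The probability that $U^\infty$ is identically $+\infty$ is $1-y_0^a$. Consider a check whose limiting inputs satisfy $U_1^\infty(x)<\infty$ and $U_i^\infty\equiv\infty$ for $i\ge2$. Let $t_k$ be its output at $x$ in the $k$-th system.

By (7), the sequence $t_k$ is bounded. For $i\ge2$, (5) gives $R_i^k(t)\to0$ uniformly for bounded $t$. In each case of (6) it follows that $x_k:=R^k_1(t_k)\to x$. In particular $x_k$ is eventually interior, so
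$$t_k=U_1^k(x_k)\to U^\infty_1(x).$$
The $b$ choices of the distinguished input give disjoint events, and $t_k$ has the law of $Q^k(x)$. Therefore, for all Borel sets $A\subseteq\mathbb R$,
$$\Pr(Q^\infty(x)\in A)\ge\beta\Pr(U^\infty(x)\in A).\tag{19}$$

*Step 5: a contradiction.* Write $y=y(x)$, and let
$$r=\big|\mathbb E[e^{\mathrm iuQ^\infty(x)};\,Q^\infty(x)<\infty]\big|\le y .$$
By (18), we can choose $x$ small, and then $u\ne0$ small, so that $\beta ar^{a-1}>1$. The corresponding transform of $U^\infty(x)$ has modulus $|\mathbb Ee^{\mathrm iuX}|\,r^a<r^a$. The difference of the two sides of (19) is a nonnegative measure of mass $y-\beta y^a$. Hence $r<y-\beta y^a+\beta r^a$, and so
$$y-r>\beta(y^a-r^a)\ge\beta ar^{a-1}(y-r)\ge y-r .$$
This is impossible. □

**Proposition 9.** *For $t\ge0$, $\Pr(Q(0)<-t)\le Ce^{-\theta t}$. Moreover, $\|v_j\|_{q_0}\le C\eta$.*

*Proof.* Let $u(t)=\Pr(Q(1)>t)$ and $A=a+\frac12$. By (3), (7) and Prop. 7,
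$$u(At)\le\big[a\,u(t)+\Pr(C+2\sigma_*|Z|>t/2)\big]^b .$$
Since $A<b$, there is a $\rho\in(1,2)$ with $A^\rho\le b$. By Prop. 8 we can choose $t_0$, depending only on the degrees, with two properties. First, $u(t_0)\le d_v^{-2}e^{-1}$. Second, the Gaussian term above is at most $d_v^{-2}e^{-(t/t_0)^\rho}$ for all $t\ge t_0$. Induction gives
$$u(t)\le d_v^{-2}e^{-(t/t_0)^\rho}\qquad(t=t_0,\,At_0,\,A^2t_0,\dots).$$

So the upper tails of $Q(1)$ and $U(1)$ decay faster than any exponential, uniformly in the parameters. Together with (11), this gives $\Pr(|U(1)|>t)\le Ce^{-\theta t}$. The first claim now follows from (10).

For a nondominant $i\in N(j)$ we have $F_j=-Q_{j\to i}(\omega_i)\le-Q_{j\to i}(0)$. Hence $\|F_j\|_{q_0}\le C$, and $v_j=\eta F_j$. □

### D. The effect of truncation

Let $\omega_o(z)$ be the value of $\omega_o$ when $c_o$ is replaced by $z$ and the messages entering $o$ are kept. It is nonincreasing in $z$ and independent of $\lambda_o$. Put $f(z)=\mathbb E\omega_o(z)$.

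If $\omega_o(W)>0$, then $W-s+\sum_jQ_{j\to o}(0)<0$. By Prop. 9 and $s\le3$, this has probability at most $Ce^{-\theta W/d_v}$. Also $\omega_o(W)\le\omega_o$. The Cauchy–Schwarz inequality and Prop. 7 give
$$f(W)\le Ce^{-\theta W/(2d_v)}=Ce^{-2W/\sigma_*^2}\,e^{-W/(2d_v)}.\tag{20}$$
On the other side, $\omega_o(-W)\ge1$ whenever $\sum_jQ_{j\to o}(1)\le W+s-\eta$. By Props. 7 and 8, $f(-W)\ge1/2$ for all $W\ge C$.

Let $\Gamma(u)=\mathbb E(\sigma Z-u)^+$. For $u\ge1$ and $\sigma\in[\sigma_*,2\sigma_*]$, it is within constant factors of $u^{-2}e^{-u^2/(2\sigma^2)}$. In particular, $\Gamma(W-1)\le Ce^{2W/\sigma_*^2}\,\Gamma(W+1)$ for $W\ge2$. The cost differs from $\lambda_o$ only when it equals $\pm W$. So by independence and (20),
$$\mathbb E[(c_o-\lambda_o)\omega_o]=f(-W)\Gamma(W+1)-f(W)\Gamma(W-1)\ge\tfrac14\Gamma(W+1)\tag{21}$$
for all $W\ge W_0$, where $W_0\ge2$ depends only on the degrees.

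By Props. 2 and 9, there is a tree pseudo-codeword $\omega+\xi$ with $\|\xi_o\|_{q_0}\le C\eta$. Applying (2) to it gives $\mathbb E[\lambda_o\omega_o]\ge-C(\sigma-\sigma_*)-C\eta$. Combining this with (14) and (21), we get
$$s\,\mathbb E\omega_o\ge\tfrac14\Gamma(W+1)-C(\sigma-\sigma_*)-C\eta .$$

Take $\sigma=\sigma_W$, with $\kappa\le\sigma_*$ small enough that $C(\sigma_W-\sigma_*)\le\Gamma(W+1)/8$ for all $W\ge W_0$. Fix $W$ and let $\eta\to0$. Since $0\le\mathbb E\omega_o\le C$, the margin $s$ stays above a positive constant, while $\|D_o\|_q\to0$. Prop. 3(ii) now proves part (b) at $\sigma=\sigma_W$.

Next let $\sigma<\sigma_W$, and put $c=\mu_W(1+\sigma Z)$ and $c'=\mu_W(1+\sigma_WZ)$. We have $c'\le c\le1$ when $Z\le0$, and $c'\ge c\ge1$ when $Z\ge0$. Also $\mathbb Ec\ge\mathbb Ec'$. So for every nondecreasing concave $\psi$ on $\mathbb R$, with right derivative $\psi'$,
$$\mathbb E[\psi(c)-\psi(c')]\ge\mathbb E[\psi'(c)(c-c')]\ge\psi'(1)\,\mathbb E[c-c']\ge0.$$
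Strassen's theorem [18] states that, for bounded variables, these inequalities imply the existence of a coupling with $\mathbb E[c'\mid c]\le c$. Prop. 3(iii) completes part (b).

For part (a), failure above $\sigma_*$ is Prop. 3(i). If $t=\sigma/\sigma_*<1$, put $\lambda_i^*=1+\sigma_*Z_i$. Then
$$\lambda_i=t\lambda_i^*+1-t\ \ge\ t\mu_W(\lambda_i^*)+(1-t)-(-W-\lambda_i^*)^+ .$$
Choose $W\ge W_0$ so that $C_0\|(-W-\lambda_o^*)^+\|_q<1-t$. Part (b) at $\sigma_*$, Prop. 1 and the law of large numbers show that, with probability tending to one, $\langle\lambda,\omega\rangle>0$ for all nonzero $\omega\in\mathcal K$. This proves Th. 4.

## VI. Proof of Theorem 5

We discard the local notation of Sec. V. Write $d=d_v$, $k=d_c$ and $\Lambda=\ln d$. Asymptotic estimates refer to $d\to\infty$ with $\varepsilon$ fixed, uniformly in $k$.

It suffices to treat the boundary value of $p$ in each part. A noisier channel is obtained by adding independent Gaussian noise, and the conditional expectation of its cost is a Gaussian smoothing of its map. Smoothing fixes $\mu_{\rm triv}$ and preserves the class of nonzero odd nondecreasing maps. So the tree pseudo-codewords built below also have negative expected cost at higher noise. For (c), the reduction is Prop. 3(iii).

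Let $\ell=2\lambda/\sigma^2$ be the unnormalized LLR. Its density is
$$\psi(\ell)=\psi(0)\,e^{\ell/2-\sigma^2\ell^2/8},$$
so $\psi(-\ell)=e^{-\ell}\psi(\ell)$. At the boundary values we have $kp\le\Lambda$, and hence $\sigma^2=O(1/\Lambda)$. Integrating over $\ell<0$ gives $p=(2+o(1))\psi(0)$. Thus
$$(k-1)\psi(\ell)=(1+o(1))\,\frac{kp}{2}\,e^{\ell/2-\sigma^2\ell^2/8}.\tag{22}$$

Suppose $p=\rho p_0$ with $\rho$ fixed. Substitute $x=\Lambda e^{-\ell}$ and use dominated convergence. For every fixed $\ell_0$,
$$(k-1)\,\mathbb E[\chi(\Lambda e^{-\ell});\,\ell>\ell_0]=(1+o(1))\frac{\rho\Lambda}{\sqrt\pi}\int_0^\infty\chi(x)\,x^{-3/2}dx,\tag{23}$$
where $\chi(x)$ is $1-e^{-x}$, $xe^{-x}$ or $x^2e^{-x}$. The three integrals equal $2\sqrt\pi$, $\sqrt\pi$ and $\sqrt\pi/2$.

### A. Failure

As in [8], we assign each variable a value that depends on its own LLR. We then delete variables until all constraints hold.

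**Proposition 10.** *Let $h:\mathbb R\to[0,1]$ be measurable, put $h_i=h(\ell_i)$, and let $I_i$ be independent Bernoulli variables of mean $1-\zeta$, independent of the LLRs. Suppose*
$$\Pr\Big(\sum_{i=1}^{k-1}I_ih_i-\max_iI_ih_i<1\Big)\le\frac\zeta d.\tag{24}$$
*Then there is a tree pseudo-codeword with $\omega_i\in\{0,h_i\}$ and $\Pr(\omega_o=h_o\mid\ell_o)\ge1-\zeta$.*

*Proof.* The sets $S$ for which $h\mathbf 1_S$ lies in the cone are closed under unions. Let $\omega=h\mathbf 1_S$ for the largest such set. This $\omega$ is invariant.

Root $\mathbb T$ at $o$. Call every variable $0$-alive. Call a variable $(r+1)$-alive if, in each of its child checks, the $r$-alive children satisfy $\sum h_i-\max h_i\ge1$. This expression is monotone in the set of children, so the events decrease with $r$. Whether a variable is $r$-alive is independent of its own LLR. By (24), a union bound and induction, each variable is $r$-alive with probability at least $1-\zeta$.

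Call a variable alive if it is $r$-alive for all $r$. If $o$ is alive, take $o$ and all descendants reached through alive variables. In every check that meets this set, the values other than any given one sum to at least $1$. So the set is contained in $S$. □

For part (a), let $kp=11\ln\Lambda$, $\zeta=1/4$ and $\ell_1=2\ln(8\Lambda/(kp))\le2\ln\Lambda$. Take $h=1$ on $\ell\le0$, $h=1/\Lambda$ on $(0,\ell_1]$, and $h=0$ elsewhere.

By (22), the number of $i\le k-1$ with $I_i=1$ and $\ell_i\in(0,\ell_1]$ is binomial with mean $(6+o(1))\Lambda$. It is below $\Lambda+1$ with probability at most
$$\exp\big(\Lambda+1-(1-e^{-1})(6+o(1))\Lambda\big)=o(1/d).$$
So (24) holds. Using (22) again,
$$(k-1)\mathbb E[\ell_o\omega_o]\le(8+o(1))\ell_1-\tfrac34(2+o(1))kp\le\big(-\tfrac12+o(1)\big)\ln\Lambda<0 .$$
Prop. 3(i) gives (a).

For part (b), let $\rho=1+\varepsilon$, and let $\zeta>0$ be small and fixed. Take $h=1$ on $\ell\le0$ and $h=(1-2\zeta)e^{-\ell}$ on $\ell>0$. Variables with $\ell>\ell_0:=\ln(1/\zeta)$ have $h\le\zeta$. So the event in (24) implies
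$$\sum_iI_ie^{-\ell_i}\mathbf 1\{\ell_i>\ell_0\}<\frac{1+\zeta}{1-2\zeta}.$$
By Chernoff's bound with parameter $\Lambda$ and by (23), this has probability at most
$$d^{\,(1+\zeta)/(1-2\zeta)-2(1-\zeta)(1+\varepsilon)+o(1)}.$$
For small $\zeta$ this is $o(1/d)$, so (24) holds.

If $\mu$ is odd and nondecreasing, the symmetry of $\psi$ gives $\mathbb E[c_oe^{-\ell_o};\ell_o>0]=\mathbb Ec_o^-$. Hence
$$\mathbb E[c_o\omega_o]\le(1-2\zeta)\mathbb Ec_o^--(1-\zeta)\mathbb Ec_o^-=-\zeta\,\mathbb Ec_o^- .$$
This is negative unless $\mu=0$, in which case the decoder always has a tie. Prop. 3(i) gives (b).

### B. Success

Let $\rho=1-\varepsilon$, and use the map in part (c). Put $x_i=\Lambda e^{-\ell_i}$ and $w_i=c_i^+=e^{-x_i}\mathbf 1\{\ell_i>0\}$. By (23), the symmetry of $\psi$, and $kp=o(\Lambda)$,
$$(k-1)(1-\mathbb Ew_o)=(2\rho+o(1))\Lambda,\qquad(k-1)\mathbb Ec_o^-=\rho+o(1).$$
In particular $\mathbb Ew_o\to1$, and $M:=(\mathbb Ew_o)^{k-1}=d^{-2\rho+o(1)}$.

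Let $t=d^{-\varepsilon/8}$ and $r_i=(t-c_i)^+\le2$. Since $\Pr(c_o<t)\le(1-\mathbb Ew_o)/(1-t)$ and $t\Lambda\to0$, we also have $(k-1)\mathbb Er_o=\rho+o(1)$.

For an edge $(i,j)$, let $E_{ij}$ be the event
$$(\rho-\varepsilon/2)\Lambda\le\sum_{u\in N(j)\setminus i}x_u\le\Lambda .$$
Define
$$A_{ij}=\frac{\mathbf 1_{E_{ij}}}{dM}\prod_{u\in N(j)\setminus i}w_u,\qquad f_{ij}=\Big(1+\frac\varepsilon4\Big)r_iA_{ij},\qquad\tau_{ij}=\sum_{u\in N(j)\setminus i}f_{uj}-f_{ij}.$$
Since $f_{ij}\ge0$, the weights $\tau$ form a tree witness. By the definition of $E_{ij}$,
$$A_{ij}\le d^{-(\rho-\varepsilon/2)-1+2\rho+o(1)}=d^{-\varepsilon/2+o(1)}.$$

Condition on $\ell_o$. The two sums
$$S_1=\sum_{j\in N(o)}A_{oj},\qquad S_2=\sum_{j\in N(o)}\ \sum_{u\in N(j)\setminus o}f_{uj}$$
then have independent terms indexed by $j$.

To find the mean of $S_1$, tilt the law of the other $k-1$ variables of a check by $\prod_uw_u/M$. They remain independent. By (23), $\sum_ux_u$ has mean $(\rho+o(1))\Lambda$ and variance $O(\Lambda)$ under the tilted law. The mean of $S_1$ is the tilted probability of $E_{oj}$, which is $1-o(1)$ by Chebyshev's inequality.

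Dropping the indicators bounds the mean of $S_2$ by
$$(1+\varepsilon/4)(k-1)\,\mathbb Er_o\cdot\frac{w_o}{\mathbb Ew_o}\le(1-\varepsilon/2)\,w_o .$$
If $f_{uj}>0$, every other $u'\in N(j)$ with $r_{u'}>0$ has $0<w_{u'}<t$, and so $x_{u'}>\varepsilon\Lambda/8$. On $E_{uj}$ there are at most $8/\varepsilon$ such nodes. Thus each check contributes at most $d^{-\varepsilon/2+o(1)}$ to $S_2$, as it does to $S_1$.

Both means are at most $1$, so both variances are at most $d^{-\varepsilon/2+o(1)}$. By Bernstein's inequality, both sums are within $\varepsilon t/4$ of their means, except with probability at most $\exp(-d^{\varepsilon/5})$. Outside this exceptional event, $(1+\varepsilon/4)S_1\ge1$, and
$$\sum_{j\in N(o)}\tau_{oj}\le(1-\varepsilon/2)c_o^++\frac{\varepsilon t}4-(t-c_o)^+\le c_o-\frac{\varepsilon t}4 .$$
The last step follows by considering $c_o\ge t$ and $c_o<t$ separately.

At margin $s=\varepsilon t/4$, the defect is therefore $O(d)$, and it is nonzero with probability at most $\exp(-d^{\varepsilon/5})$. For $\alpha=k^{-2}$, $\delta=3/5$ and $k\le d^2$, the constants $q$ and $C_0$ of Prop. 1 are $O(\ln d)$. So $C_0\|D_o\|_q<s$ for large $d$, and Prop. 3(ii) applies.

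It remains to check these expansion parameters for random graphs. In the configuration model, expose the $du$ edges of a set of $u\le n/k^2$ variable nodes. Each edge meets an already exposed check with conditional probability at most $uk/n\le(u/n)^{1/2}$. Expansion fails only if more than $2du/5$ edges do so. The probability that some set fails is thus at most
$$\sum_{1\le u\le n/k^2}\big[e\,2^d(u/n)^{d/5-1}\big]^u .$$
For large $d$, every bracket is at most $1/2$, and each fixed term tends to zero as $n\to\infty$. So the sum tends to zero. Conditioning on a simple graph changes probabilities by a factor that is bounded in $n$. This proves Th. 5.
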